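# Sequential Cooperative Bayesian Inference without a Known Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Cooperative Bayesian Inference (SCBI), the teacher chooses data by simulating the learner, and so must know the learner's prior. We ask whether SCBI learners can be taught by a teacher who does not know their priors and never observes them. We prove that they can, for every likelihood matrix outside an explicit set of measure zero. If the number of rounds $k$ is fixed in advance, one curriculum teaches all priors, and all nearby matrices, with error exponentially small in $k$. If it is not, error $O(1/\log k)$ is achievable. On an open set of matrices this logarithmic rate is essentially optimal, and no teacher is strongly consistent for all priors. There, any teacher who is consistent for all priors must, infinitely often, make almost every learner nearly certain of a false hypothesis.

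## 1. Introduction

A teacher rarely knows what a learner believes before the lesson starts. A lecturer addresses many students at once, and the author of a manual never meets its readers. For ordinary Bayesian inference (BI) this is harmless. Independent samples from the true hypothesis overwhelm every prior of full support, so one stream of data serves all learners.

Cooperative learners interpret each datum as having been chosen for someone holding their own current beliefs. Wang, Wang and Shafto (2020), henceforth WWS, formalized this as SCBI. They proved consistency and computed a rate of convergence, assuming that the teacher knows the learner's prior. Their simulations show that their teacher can fail when the assumption is violated.

This leaves open whether some other teacher could succeed. Our goal is to determine what can be taught to unmodified SCBI learners with no knowledge of their priors. The positive results treat a population of learners as a finite automaton to be synchronized. The negative results show that doing so can require misleading the learners who are already right.

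Section 2 sets up the model and outlines the teacher. Section 3 treats consistency, Section 4 the number of rounds needed, and Section 5 errors in the matrix. Section 6 gives examples, Section 7 discusses earlier work, and Section 8 concludes. Proofs are in the appendices.

**Preliminaries.** Let $\mathcal H=\{1,\dots,m\}$, with $m\ge2$, be the hypotheses, and let $\mathcal D=\{1,\dots,n\}$ be the data. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$, $\delta_x$ for a point mass, and $u$ for the uniform distribution on $\mathcal D$. For vectors indexed by $\mathcal D$, $\langle p,f\rangle=\sum_dp(d)f(d)$.

All likelihood matrices are positive and $n\times m$, with no two columns proportional. For matrices, $\|\cdot\|$ is the largest absolute entry. All priors have full support, and $\theta_{\min}=\min_i\theta_0(i)$.

We use Sinkhorn's theorem (1967). For a positive matrix $\mathbf L$ and a positive $\theta\in\mathcal P(\mathcal H)$, there are positive vectors $\alpha,v$ such that
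$$\mathbf L^{\langle n\theta\rangle}=\operatorname{diag}(\alpha)\,\mathbf L\operatorname{diag}(v)$$
has row sums $1$ and column sums $n\theta$. They are unique once $\sum_iv_i=1$.

## 2. The Construction

### 2.1 Learners and Prior-free Teachers

An **SCBI learner** $(\mathbf L,\theta_0)$ responds to data $d_1,d_2,\dots$ with the posteriors $\theta_k=T_{d_k}(\theta_{k-1})$, where $T_d(\theta)$ is row $d$ of $\mathbf L^{\langle n\theta\rangle}$. The column sums give
$$\frac1n\sum_dT_d(\theta)=\theta,\tag{1}$$
so the posteriors form a martingale under independent uniform data.

The teacher has a matrix $\mathbf M$ and a true hypothesis $h$. The teacher of WWS simulates a learner $(\mathbf M,\theta_0^T)$. When the simulated belief is $\theta$, it draws $d$ with probability $T_d(\theta)(h)/(n\theta(h))$. A given sequence of length $k$ therefore has probability
$$n^{-k}\,\theta_k^T(h)/\theta_0^T(h)\le n^{-k}/\theta^T_0(h).$$
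By (1), the actual learner satisfies
$$\mathbb E\,\theta_k(h)\le\theta_0(h)/\theta_0^T(h)\qquad\text{for all }k.\tag{2}$$
So no number of rounds repairs an overestimate of $\theta_0(h)$.

**Definition 2.1.** A **prior-free teacher** is a random sequence $(\mathrm D_k)_{k\ge1}$ in $\mathcal D$ whose law depends only on $\mathbf M$ and $h$. Its error on a given learner is $\mathrm{err}_k=\mathbb E[1-\theta_k(h)]$. The teacher is **universal** if $\mathrm{err}_k\to0$ for every learner $(\mathbf M,\theta_0)$.

Thus a universal teacher is *consistent* for every prior: $\theta_k\to\delta_h$ in probability. *Strong consistency* means almost sure convergence.

### 2.2 Admissible Matrices

For $i,j\in\mathcal H$, put
$$P^j_i(d)=\frac{\mathbf M_{di}/\mathbf M_{dj}}{\sum_{d'}\mathbf M_{d'i}/\mathbf M_{d'j}},\qquad \ell^j_i(d)=\log\big(nP^j_i(d)\big).$$
The $P^j_i$ are the columns of the matrix $\mathbf M^\sharp$ that WWS associate with hypothesis $j$. A learner who is nearly sure of $j$ updates like a Bayesian with these likelihoods. Under data with frequencies $p$, its log-odds for $i$ against $j$ change at rate $\langle p,\ell^j_i\rangle$.

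**Definition 2.2.** The matrix $\mathbf M$ is **admissible** if at least one of the following holds.

**(a)** The $m(m-1)$ distributions $P^j_i$ with $i\ne j$ are distinct.

**(b)** There are $h_0\in\mathcal H$ and $q\in\mathcal P(\mathcal D)$ with $\langle q,\ell^j_{h_0}\rangle>0$ for all $j\neq h_0$.

*Remark 1.* Condition (a) fails only on an algebraic set. This set is proper, since (a) holds when $\mathbf M_{1j}=\exp(2^j)$ and all other entries are $1$. So almost every matrix is admissible.

Condition (b) holds, with $q=\delta_d$, if one datum $d$ maximizes $\mathbf M_{dh_0}/\mathbf M_{dj}$ for every $j$. This covers all monotone likelihood ratio families and their Kronecker products.

Every matrix with $m\le3$ is admissible. Indeed, (a) can then fail only if, after relabeling, $\mathbf M_{d3}/\mathbf M_{d2}$ is proportional to $\mathbf M_{d2}/\mathbf M_{d1}$. In that case (b) holds with $h_0=3$.

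### 2.3 Curricula

A **curriculum** is a step function $\pi:[0,1]\to\mathcal P(\mathcal D)$ with finitely many steps. To teach it in $k$ rounds is to draw $\mathrm D_s\sim\pi(s/k)$ independently for $s=1,\dots,k$. Our curricula have three stages.

1. **Commit.** Uniform data make each learner nearly sure of some hypothesis. On a logarithmic scale, only $m$ kinds of learner remain.
2. **Merge.** Generic data frequencies change minds one pair of hypotheses at a time. A combinatorial lemma then shows that all $m$ kinds can be brought to a common hypothesis, which may be false.
3. **Steer.** The teacher leads the united group to $h$ by imitating the WWS teacher with a delay. The delay prevents rapid changes of mind, which could split the group again.

## 3. Consistency

Our first result is that knowledge of the prior is unnecessary.

**Theorem 3.1 (Consistency).** If $\mathbf M$ is admissible, then every $h\in\mathcal H$ has a universal teacher.

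In BI, independent sampling is even strongly consistent for every prior. In SCBI there is an obstacle. Data that can dislodge a learner from a false hypothesis may necessarily dislodge other learners from the true one.

**Definition 3.2.** A hypothesis $j\ne h$ **shadows** $h$ if, for every $p\in\mathcal P(\mathcal D)$,
$$\max_{i\ne h}\langle p,\ell^h_i\rangle\le0\quad\Longrightarrow\quad\max_{i\ne j}\langle p,\ell^j_i\rangle<0 .$$

By compactness of $\mathcal P(\mathcal D)$, this is an open condition on $\mathbf M$. Section 6 shows that it occurs for all $m\geq3$ and $n\ge2$.

**Theorem 3.3.** Suppose that $h$ is shadowed. Under any universal teacher, the learners $(\mathbf M,\theta_0)$ behave as follows.

(i) For every prior, almost surely,
$$\limsup_{k\to\infty}\frac1k\sum_{s<k}\big(1-\theta_s(h)\big)>0 .$$
In particular, the teacher is strongly consistent for no prior.

(ii) For Lebesgue-almost every prior, almost surely, there is a false hypothesis $i\ne h$ with $\limsup_k\theta_k(i)=1$.

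Part (ii) rests on a general property of SCBI: no data can keep a typical learner undecided for long.

**Proposition 3.4.** For every $\mathbf M$, every infinite data sequence, and Lebesgue-almost every prior,
$$\sum_{s<k}\Big(1-\max_i\theta_s(i)\Big)=O(\log k).$$

*Remark 2.* This is false for BI. With a symmetric $2\times2$ likelihood matrix, alternating the two data keeps every Bayesian learner undecided forever.

## 4. Sample Efficiency

The achievable error depends greatly on whether the teacher knows when the learner will be tested.

### 4.1 Known Horizon

**Theorem 4.1.** Let $\mathbf M$ be admissible and let $h\in\mathcal H$. There are a curriculum $\pi$ and constants $c,C>0$ with the following property. For every $k$, teaching $\pi$ in $k$ rounds gives
$$\mathrm{err}_k\le\frac{Ce^{-ck}}{\theta_{\min}}$$
for every learner $(\mathbf L,\theta_0)$ with $\|\mathbf L-\mathbf M\|\le c$.

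*Remark 3.* Hence $O(\log\frac1\beta+\log\frac1\varepsilon)$ rounds give error $\varepsilon$ for all priors with $\theta_{\min}\ge\beta$, the same order as in BI. This order is optimal, because a learner's log-odds change by a bounded amount in each round (Lemma A.1).

### 4.2 Unknown Horizon

**Theorem 4.2.** (i) Let $\mathbf M$ be admissible and let $h\in\mathcal H$. There are a prior-free teacher and constants $c,C>0$ such that
$$\mathrm{err}_k\le\frac{C}{\log k}+\frac{C\exp(-k^{1/6})}{\theta_{\min}}$$
for all $k\ge2$ and every learner $(\mathbf L,\theta_0)$ with $\|\mathbf L-\mathbf M\|\le c$.

(ii) If $h$ is shadowed, then for every universal teacher and every learner $(\mathbf M,\theta_0)$,
$$\sum_k\frac{\mathrm{err}_k}{k}=\infty .$$
In particular, for each $\eta>0$ we have $\mathrm{err}_k\ge(\log k)^{-1-\eta}$ infinitely often.

*Remark 4.* The teacher in (i) repeats the curriculum at sparse random times, at ever greater length. A repetition may mislead the learner, but any given round is unlikely to fall inside one. Part (ii) shows that, for shadowed hypotheses, no teacher can improve the power of $\log k$. This holds even for a learner who starts almost certain of the truth.

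## 5. Stability

WWS measure robustness by the *successful rate* $\lim_k\mathbb E\,\theta_k(h)$. For their teacher, (2) shows that an arbitrarily small error about the prior can push this rate below $1$. For the teacher of Theorem 4.2(i), it equals $1$ for all priors and throughout a neighborhood of $\mathbf M$.

The curriculum also serves a class whose members disagree about both the prior and the matrix.

**Corollary 5.1.** In the setting of Theorem 4.1, consider $N$ learners, each with $\|\mathbf L-\mathbf M\|\le c$ and $\theta_{\min}\ge\beta$. If
$$k\ge\frac1c\log\frac{CN}{\beta\varepsilon},$$
then some deterministic sequence of $k$ data gives $\theta_k(h)\ge1-\varepsilon$ for all $N$ learners.

Indeed, under the curriculum the sum of the $N$ quantities $1-\theta_k(h)$ has expectation at most $\varepsilon$.

## 6. Shadowed Hypotheses: Two Examples

**An exponential family.** Let $\mathbf M_{dj}=b_j^{\,d}$, where $0<b_1<\dots<b_m$, $m\ge3$, and $b_2/b_1<b_m/b_{m-1}$. This matrix satisfies (b), which is an open condition. Put
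$$\mu=-\sum_d d\,p(d),\qquad\Lambda(\sigma)=\log\frac1n\sum_de^{-\sigma d}.$$
For $i<j$ and $\sigma=\log(b_j/b_i)$,
$$\langle p,\ell^j_i\rangle=\sigma\big(\mu-\Lambda(\sigma)/\sigma\big).$$
Since $\Lambda$ is strictly convex and $\Lambda(0)=0$, the ratio $\Lambda(\sigma)/\sigma$ is strictly increasing. Hence $\langle p,\ell^2_1\rangle\le0$ implies $\langle p,\ell^m_i\rangle<0$ for all $i<m$. So $m$ shadows $2$, and all the results above apply to $h=2$ on a neighborhood of this matrix.

**A matrix from the original experiments.** The first test matrix in the stability simulations of WWS, used there with $h=1$, is
$$\mathbf M=\begin{pmatrix}0.6559&0.5505&0.7310\\0.1680&0.3359&0.0403\\0.1760&0.1136&0.2287\end{pmatrix}.$$
To three decimals,
$$\begin{aligned}\ell^1_2&=(-0.325,\ 0.543,\ -0.587),\\ \ell^3_1&=(-0.774,\ 0.762,\ -0.927),\\ \ell^3_2&=(-1.445,\ 0.959,\ -1.861).\end{aligned}$$
Coordinatewise, $\ell^3_1<\frac32\ell^1_2$ and $\ell^3_2<2\ell^1_2$, with margins above $0.04$. So $3$ shadows $1$. For this matrix and target, the error is exponentially small with a known horizon, and essentially $1/\log k$ without one.

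## 7. Related Work

The closest work is WWS, which builds on cooperative inference (Yang et al., 2018). Their consistency and rate theorems require a known prior. Their Proposition 5.1 shows that uniform data drive a learner to a random hypothesis, and our Lemma B.6 is a quantitative version of it. Wang, Wang, Paranamana and Shafto (2020) prove that a single round depends smoothly on the priors and the matrix. Wang, Wang and Shafto (2023) place BI and cooperative inference in one family of transport problems. We know of no earlier result on teaching SCBI learners whose priors are unknown.

Related questions have been studied for other learners. Zhu, Liu and Lopes (2017) teach a class with one data set, and Dasgupta et al. (2019) teach an unknown learner whose predictions can be observed. Milli and Dragan (2019) study learners who wrongly assume that a human is teaching. Here the teacher gets no feedback, and the way each learner reads the data depends on its unknown prior.

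Several of our tools have precedents. Driving an unobserved system to a known state is the subject of synchronizing automata (Volkov, 2008) and sensorless manipulation (Erdmann and Mason, 1988). The condition in Lemma B.4 is a relative of the simple idempotents studied by Rystsov (2000), and its proof uses the standard device of collecting states one at a time. Lemma B.2 repays an accumulated discrepancy, much as herding does (Welling, 2009). Lemma B.6 uses a Bhattacharyya supermartingale, as in channel polarization (Arıkan, 2009). Lemma B.7 is a fluid limit argument of the usual kind.

## 8. Conclusions

SCBI learners can be taught without a common prior. With a deadline, this costs only a constant factor in the number of rounds, depending on the matrix. Without a deadline, the best error can be logarithmic, and the teacher may have to persuade learners of false hypotheses again and again.

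Three questions remain open. We have not settled the null set of inadmissible matrices, which requires $m\ge4$; only Lemma B.5 uses admissibility. The constant $c$ comes partly from compactness, and we have not estimated it. Finally, shadowing is sufficient for the logarithmic rate, but we do not claim that it is necessary.

## A. Estimates for One Round

Fix a closed ball $\mathcal U$ around $\mathbf M$ consisting of positive matrices with no two columns proportional. All learners below have $\mathbf L\in\mathcal U$. For $v\in\mathcal P(\mathcal H)$, define
$$r_i(d)=\frac{\mathbf L_{di}/(\mathbf Lv)_d}{\frac1n\sum_{d'}\mathbf L_{d'i}/(\mathbf Lv)_{d'}} .$$
Then $\langle u,r_i\rangle=1$, and $r_i\ne r_j$ for $i\ne j$.

If $v$ is the column scaling of $\mathbf L^{\langle n\theta\rangle}$, the row and column constraints read
$$T_d(\theta)(i)=\frac{\mathbf L_{di}v_i}{(\mathbf Lv)_d},\qquad\theta(i)=\frac{v_i}n\sum_{d}\frac{\mathbf L_{di}}{(\mathbf Lv)_{d}}.\tag{3}$$
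Hence $T_d(\theta)(i)=\theta(i)\,r_i(d)$.

**Lemma A.1.** There is $B\ge1$ such that, for all $\mathbf L\in\mathcal U$, all positive $\theta$, and all $d,i,j$,
$$|\log r_i(d)|\le B,\tag{4}$$
$$|\log r_i(d)-\ell^j_i(d)|\le B\big(1-\theta(j)+\|\mathbf L-\mathbf M\|\big),\tag{5}$$
and, if $i\ne j$,
$$\log\frac{r_i(d)}{r_j(d)}\ge\ell^j_i(d)-B\big(1-\theta(i)-\theta(j)+\|\mathbf L-\mathbf M\|\big).\tag{6}$$

*Proof.* As a function of $(\mathbf L,v)$, $\log r_i(d)$ is smooth on the compact convex set $\mathcal U\times\mathcal P(\mathcal H)$. It is therefore bounded and Lipschitz. Its value at $(\mathbf M,\delta_j)$ is $\ell^j_i(d)$. By (3), the ratios $v_i/\theta(i)$ are uniformly bounded. This proves (4) and (5).

For the same reasons, it suffices to prove (6) without the error term when $\mathbf L=\mathbf M$ and $v$ is supported on $\{i,j\}$. Put $W(d)=\mathbf M_{di}/\mathbf M_{dj}$ and $G=1/(v_iW+v_j)$. Since $G$ is a nonincreasing function of $W$, we have $\langle u,WG\rangle\le\langle u,W\rangle\langle u,G\rangle$. Therefore
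$$\frac{r_i}{r_j}=\frac{W\,\langle u,G\rangle}{\langle u,WG\rangle}\ge\frac{W}{\langle u,W\rangle}=\exp(\ell^j_i).\qquad\square$$

Let $y_i(d)=\log\mathbf M_{di}$. The vectors $\ell^j_i$ and $y_i-y_j$ differ by a constant. Enlarge $B$ so that all their entries are at most $B$ in absolute value. Put
$$g=\min_{j}\min_{i\ne i'}\mathrm{KL}(P^j_i,P^j_{i'})>0 .$$
Since $P^j_j=u$ and $\ell^j_i+\ell^i_j$ is a constant vector, for $i\neq j$ we have
$$\langle u,\ell^j_i\rangle\le-g,\qquad\ell^j_i+\ell^i_j\le-2g.\tag{7}$$

## B. Proof of Theorem 4.1

We first solve a deterministic control problem for the rescaled log-posterior. We then show that actual learners follow its solution.

### B.1 Plans and Runs

A **plan** is a step function $p:[0,\tau]\to\mathcal P(\mathcal D)$ with finitely many steps, where $\tau\ge1$ and $p=u$ on $[0,1]$. A **state** is a vector $x\in\mathbb R^m$ with $\max_ix_i=0$. It has **leader** $j$ if $j$ is its only zero coordinate.

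For $a\in\mathcal H$, let $\rho^a_i=\langle u,\ell^a_i\rangle$. By (7), the state $\rho^a$ has leader $a$. The **run from $a$** is $x(t)=t\rho^a$ on $[0,1]$. While its leader is $j$, it obeys
$$\dot x_i=\langle p(t),\ell^j_i\rangle\qquad(i\in\mathcal H).\tag{8}$$

Suppose exactly one further coordinate $i$ reaches $0$, at a time $t<\tau$ near which $p$ is constant. The run then **switches** $j\to i$ and continues by (8) with leader $i$. This is well defined: $\langle p(t),\ell^j_i\rangle>0$, so $\langle p(t),\ell^i_j\rangle<0$ by (7), and $x_j$ becomes negative at once.

A plan is **regular** if each of its $m$ runs has a leader at every time in $(0,\tau]$, apart from finitely many switches. It then defines a map $f_p:\mathcal H\to\mathcal H$, which sends $a$ to the final leader of the run from $a$.

A regular plan is **simple** if switches occurring at the same instant in different runs always involve the same ordered pair $j\to i$. The plan with $\tau=1$ is simple, and its map is the identity.

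**Lemma B.1 (Extension).** Let $q\in\mathcal P(\mathcal D)$, $0<\varepsilon\le g/(2B)$, and $\tau'>\tau$. Every regular plan on $[0,\tau]$ extends to a regular plan on $[0,\tau']$ with $\|p(t)-q\|_1\le\varepsilon$ for $t>\tau$. If (a) holds and the plan is simple, the extension can be taken simple.

*Proof.* Put $\Phi(i)=\langle q-u,y_i\rangle$. Suppose a run switches $j\to i$ under a value $p$ within $\varepsilon$ of $q$. By (7),
$$\Phi(i)-\Phi(j)\ge\langle p-u,\ell^j_i\rangle-\varepsilon B>g-\varepsilon B>0 .$$
So each run can switch at most $m-1$ times during the extension.

Suppose the plan has been constructed, and is regular, up to a time $s<\tau'$. For each run, with current state $x$ and leader $j$, and for each $i\ne j$, form the vector $w=\ell^j_i/|x_i|$. Under a constant value $p$, and barring an earlier switch, coordinate $i$ reaches zero after time $1/\langle p,w\rangle$ if $\langle p,w\rangle>0$. Otherwise it stays negative.

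Choose $p$ within $\varepsilon$ of $q$ so that distinct vectors $w$ have distinct values $\langle p,w\rangle$, none equal to $1/(\tau'-s)$. No $w$ is a constant vector, so this excludes only a nowhere dense subset of $\mathcal P(\mathcal D)$.

If two of the vectors coincide, then $\ell^j_i=\sigma\ell^{j'}_{i'}$ for some $\sigma>0$. The strictly convex function $z\mapsto\langle u,\exp(z\ell^{j'}_{i'})\rangle$ then equals $1$ at $z=0$, $1$ and $\sigma$. Hence $\sigma=1$ and $P^j_i=P^{j'}_{i'}$. Within one run, this forces $i=i'$. Under (a), it forces $(j,i)=(j',i')$ across runs as well.

If no coordinate reaches zero before $\tau'$, use $p$ until $\tau'$. Otherwise use $p$ until just after the first switch, and repeat. Regularity is preserved, and so is simplicity under (a). The bound on the number of switches makes the procedure terminate. $\square$

**Lemma B.2 (Steering).** For all $a,h\in\mathcal H$ there is a regular plan with $f_p(a)=h$. If (a) holds, it can be taken simple.

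*Proof.* Let $x(t)$ be the run from $a$ and $j(t)$ its leader. Start with the plan on $[0,1]$. Once the plan is defined on $[0,N]$, for an integer $N\ge1$, put
$$q_N=\int_{N-1}^NP^{j(t)}_h\,dt .$$
Extend the plan to $[0,N+1]$ by Lemma B.1, with $q=q_N$ and $\varepsilon=g/(2B)$. By telescoping,
$$\Big\|\int_0^N\big(p(t)-P^{j(t)}_h\big)\,dt\Big\|_1\le\|u-q_N\|_1+\varepsilon N\le2+\varepsilon N .$$
For $i\ne h$, equation (8) with $j=j(t)$ gives
$$\dot x_h-\dot x_i=\langle p,\ell^j_h-\ell^j_i\rangle=\mathrm{KL}(P^j_h,P^j_i)+\langle p-P^j_h,\;y_h-y_i\rangle .$$
The vector $y_h-y_i$ does not depend on $j$. Integrating therefore yields
$$x_h(N)-x_i(N)\ge gN-B(2+\varepsilon N)=gN/2-2B .$$
So $h$ is the leader at time $N$ once $N>4B/g$. $\square$

**Lemma B.3 (Composition).** If $p$ and $p'$ are regular plans, then $f_{p'}\circ f_p$ is the map of a regular plan.

*Proof.* Let the two plans have lengths $\tau$ and $\tau'$. For large $S$, use $p$ on $[0,\tau]$ and $p'(t/S)$ on $(\tau,S\tau']$.

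This plan equals $u$ on $(\tau,S]$, so by (7) no switch occurs there. At time $S$, the run from $a$ is in the state $x(\tau)+(S-\tau)\rho^b$, where $b=f_p(a)$. Divide time and state by $S$. The rest of the run is then the motion under $p'$, started at time $1$ from a state that has leader $b$ and lies within $O(1/S)$ of $\rho^b$.

In the run of $p'$ from $b$, each switch is made by a single coordinate arriving at zero with positive speed, at a time near which $p'$ is constant. By induction over these finitely many switches, a sufficiently close starting state produces the same switches at nearby times, and no other ties. So for large $S$ the combined plan is regular, and its run from $a$ ends with leader $f_{p'}(b)$. $\square$

### B.2 Synchronization

**Lemma B.4.** Let $f_0=\mathrm{id},f_1,\dots,f_K$ be maps from a finite set to itself. Suppose that for each $t\ge1$ there are $s<t$ and a point $j$ such that
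$$f_t(a)=f_s(a)\quad\text{whenever } f_s(a)\ne j .$$
Then each minimal nonempty invariant set of the generated monoid is mapped to a single point by some element of the monoid.

*Proof.* Let $\mathcal S_t$ be the monoid generated by $f_0,\dots,f_t$. We use induction on $t$. The minimal invariant sets of $\mathcal S_0$ are singletons.

Let $Y$ be a minimal invariant set of $\mathcal S_t$, and let $s,j$ be as in the hypothesis. Then $Y$ contains at least one minimal invariant set of $\mathcal S_{t-1}$.

Suppose one such set $A$ omits $j$. Since $f_s(A)\subseteq A$, we have $f_t=f_s$ on $A$. So $A$ is $\mathcal S_t$-invariant, $Y=A$, and the induction hypothesis applies.

Otherwise all such sets contain $j$. Distinct minimal invariant sets are disjoint, so there is only one, say $A$. The $\mathcal S_{t-1}$-orbit of any point of $Y$ contains a minimal invariant set, and hence contains $A$. We can thus move the points of $Y$ into $A$ one after another, while points already in $A$ remain there. The induction hypothesis then collapses $A$ to a point. $\square$

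**Lemma B.5.** If $\mathbf M$ is admissible, then for each $h$ some regular plan has $f_p\equiv h$.

*Proof.* By Lemmas B.2 and B.3, it suffices to find one regular plan whose map is constant.

Suppose (a) holds. For each pair $(a,h)$, take the simple plan of Lemma B.2. Truncate it at time $1$, at one time between each two consecutive switching instants, and at its end. List the maps of these truncations in order, one plan after another.

By simplicity, each listed map is either the identity, or differs from its predecessor only at points that the predecessor sends to one hypothesis $j$. So Lemma B.4 applies. The generated monoid can send any $a$ to any $h$, so its only nonempty invariant set is $\mathcal H$. It therefore contains a constant map. By Lemma B.3, this is the map of a regular plan.

Suppose (b) holds, say $\langle q,\ell^j_{h_0}\rangle\ge2\gamma>0$ for all $j\ne h_0$. Extend the plan on $[0,1]$ by Lemma B.1, with $\varepsilon\le\gamma/B$ and $\tau'>1+B/\gamma$. In each run $x_{h_0}(1)\ge-B$, and $x_{h_0}$ grows at rate at least $\gamma$ until $h_0$ leads. From then on, all other coordinates decrease by (7). So the map is constant. $\square$

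### B.3 From Runs to Learners

For a learner and a real scale $S>0$, write $X^S(t)=S^{-1}\log\theta_{\lfloor tS\rfloor}\in\mathbb R^m$.

**Lemma B.6 (Commitment).** For each $\zeta>0$ there are $c,C>0$ with the following property. Suppose that $\|\mathbf L-\mathbf M\|\le c$, that $\theta_{\min}\ge e^{-cS}$, and that the first $\lfloor S\rfloor$ data are independent and uniform. Then, with probability at least $1-Ce^{-cS}$, there is $a\in\mathcal H$ with $\|X^S(1)-\rho^a\|_\infty\le\zeta$.

*Proof.* Let $V(\theta)=\sum_{i<j}\sqrt{\theta(i)\theta(j)}$. By Cauchy–Schwarz and compactness of $\mathcal U\times\mathcal P(\mathcal H)$, there is $\lambda<1$ with $\langle u,\sqrt{r_ir_j}\rangle\le\lambda$ whenever $i\ne j$. Hence
$$\frac1n\sum_dV(T_d\theta)\le\lambda V(\theta).$$
So $V(\theta_s)$ is a nonnegative supermartingale with $\mathbb EV(\theta_s)\le m\lambda^s$.

Fix $\eta>0$ with $m\eta^2e^B<1/2$, and put $s_0=\lceil\eta S\rceil$. By the maximal inequality, $V(\theta_s)<\eta$ for all $s_0\le s\le S$, except with probability $m\lambda^{s_0}/\eta$.

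Since $V(\theta)\ge\sqrt{(1-\max_i\theta(i))/m}$, each of these posteriors has a coordinate above $1-m\eta^2$. By (4) and the choice of $\eta$, it is the same coordinate $a$ throughout.

By Hoeffding's inequality, except with exponentially small probability, $S^{-1}\sum_{s\le S}\ell^j_i(\mathrm D_s)$ is within $\eta$ of $\rho^j_i$ for all $i,j$. Using (4) up to round $s_0$ and (5) afterwards, we get
$$\|X^S(1)-\rho^a\|_\infty\le c+2B\eta+B(m\eta^2+c)+\eta+O(1/S).$$
Choose $\eta$ and then $c$ small. Bounded values of $S$ are absorbed in $C$. $\square$

Given a plan $p$ on $[0,\tau]$, define the discrepancy of a data sequence by
$$\Delta_S=\sup_{t\le\tau}\Big\|\frac1S\sum_{s\le tS}\delta_{d_s}-\int_0^tp\,\Big\|_1 .$$

**Lemma B.7 (Tracking).** Let $p$ be regular, and let $x$ be its run from $a$. Consider any sequence of scales, learners and data sequences with $S\to\infty$, $\mathbf L\to\mathbf M$, $X^S(1)\to\rho^a$ and $\Delta_S\to0$. Then $X^S(\tau)\to x(\tau)$.

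*Proof.* By (4) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $X^S$ converges uniformly on $[1,\tau]$. The limit $X$ is Lipschitz, with $\max_iX_i=0$ and $X(1)=\rho^a$. It suffices to show that $X=x$.

On a compact interval where $X$ has leader $j$, the posterior mass outside $j$ tends to $0$ uniformly. By (5) and $\Delta_S\to0$, the limit $X$ satisfies (8) there. Hence $X=x$ up to the first switch of $x$, say $j\to i$ at time $t_1$.

Near $t_1$, all coordinates of $X$ other than $i$ and $j$ are negative. So the posterior mass outside $\{i,j\}$ tends to $0$ uniformly there. By (6), for $t$ slightly larger than $t_1$,
$$X_i(t)-X_j(t)\ge(t-t_1)\,\langle p(t_1),\ell^j_i\rangle>0 .$$
Thus $X$ has leader $i$ just after $t_1$, and (8) applies again. Induction over the switches gives $X=x$. $\square$

*Proof of Theorem 4.1.* By Lemma B.5, take a regular plan on $[0,\tau]$ with $f_p\equiv h$. Choose $\gamma>0$ such that all its runs satisfy $x_i(\tau)\le-2\gamma$ for $i\ne h$. Put $\pi(t)=p(\tau t)$ and $S=k/\tau$.

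There is $\zeta>0$ such that $\theta_k(i)\le e^{-\gamma S}$ for all $i\ne h$ whenever
$$S\ge1/\zeta,\qquad\|\mathbf L-\mathbf M\|\le\zeta,\qquad\min_a\|X^S(1)-\rho^a\|_\infty\le\zeta,\qquad\Delta_S\le\zeta .$$
Otherwise, a sequence of counterexamples with $\zeta\to0$ and a fixed $a$ would contradict Lemma B.7.

Now teach $\pi$ in $k$ rounds. Take $c$ small, and suppose that $\|\mathbf L-\mathbf M\|\le c$ and $\theta_{\min}\ge e^{-ck}$. The third condition fails with exponentially small probability by Lemma B.6. So does the fourth, by Hoeffding's inequality and a union bound over rounds and data values.

After decreasing $c$, we get $\mathrm{err}_k\le Ce^{-ck}$ for all $k$ and all such learners, with $C\ge1$. If instead $\theta_{\min}<e^{-ck}$, the claimed bound exceeds $1$. $\square$

## C. Proof of Theorems 3.1 and 4.2(i)

Theorem 3.1 follows from Theorem 4.2(i), which we now prove. Let $\pi,c,C$ be as in Theorem 4.1. Choose an integer $\Gamma\ge2$ with $c(\Gamma-1)\ge B+1$. Call the rounds in $(\Gamma^\nu,\Gamma^{\nu+1}]$ *slot* $\nu$.

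For each $R\ge0$, independently, select one slot uniformly from $\{2^R,\dots,2^{R+1}-1\}$. In each selected slot, teach $\pi$ with fresh randomness. In all other rounds, give independent uniform data.

Condition on the selection. By (4), at the start of slot $\nu$ every posterior coordinate is at least $\theta_{\min}\exp(-B\Gamma^\nu)$. If that slot is selected, Theorem 4.1 bounds the error at its end by
$$\frac{C\exp\big(B\Gamma^\nu-c(\Gamma-1)\Gamma^\nu\big)}{\theta_{\min}}\le\frac{C\exp(-\Gamma^\nu)}{\theta_{\min}} .$$
By (1), the error then stays constant until the next selected slot.

Let $k$ lie in slot $\nu\ge2$, with $2^R\le\nu<2^{R+1}$. This slot is selected with probability $2^{-R}\le2/\nu$. If it is not, the most recent selected slot has index at least $2^{R-1}\ge\nu/4$. Since $\nu\ge\frac23\log_\Gamma k$,
$$\mathrm{err}_k\le\frac{3\log\Gamma}{\log k}+\frac{C\exp(-k^{1/6})}{\theta_{\min}} .$$
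For $2\le k\le\Gamma^2$, the right side exceeds $1$. $\square$

## D. Proof of the Lower Bounds

In this appendix, $\mathbf L=\mathbf M$.

### D.1 Proof of Theorems 3.3(i) and 4.2(ii)

Let $j$ shadow $h$, and let
$$\mathcal C=\{p\in\mathcal P(\mathcal D):\langle p,\ell^h_i\rangle\le0\text{ for all }i\}.$$
By compactness, there is $\gamma>0$ such that $\langle p,\ell^j_i\rangle\le-3\gamma$ for all $p\in\mathcal C$ and $i\ne j$.

Suppose that, for some prior, $\frac1k\sum_{s<k}(1-\theta_s(h))\to0$ with positive probability. Let $\hat p_k$ be the empirical distribution of the first $k$ data. On that event, (5) gives
$$0\ge\frac1k\log\theta_k(i)=\langle\hat p_k,\ell^h_i\rangle+o(1).$$
So all limit points of $\hat p_k$ lie in $\mathcal C$. Hence, on that event,
$$A=\sup_{k\ge0}\ \max_{i\ne j}\Big(\sum_{s\le k}\ell^j_i(\mathrm D_s)+2\gamma k\Big)<\infty .$$

Choose $A_0\ge0$ with $\Pr(A\le A_0)>0$. Take a second prior $\theta'_0$ with $1-\theta_0'(j)\le e^{-A_0}\gamma/B$. We claim that on $\{A\le A_0\}$,
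$$1-\theta'_k(j)\le(\gamma/B)\,e^{-\gamma k}\qquad\text{for all }k .$$
This holds for $k=0$. If it holds before round $k$, then the error in (5) is at most $\gamma$ in each of the first $k$ updates. So, for $i\ne j$,
$$\log\theta'_k(i)\le\log\theta'_0(i)+(A_0-2\gamma k)+\gamma k .$$
Exponentiating and summing over $i\ne j$ proves the claim.

Thus $\theta'_k\to\delta_j$ with positive probability, which contradicts universality. This proves Theorem 3.3(i).

If $\sum_k\mathrm{err}_k/k<\infty$, then $\sum_k(1-\theta_k(h))/k<\infty$ almost surely. Kronecker's lemma then gives $\frac1k\sum_{s<k}(1-\theta_s(h))\to0$ almost surely, which we have just excluded. This proves Theorem 4.2(ii). $\square$

### D.2 Proof of Proposition 3.4

We show that indecision expands volume. Identify a belief $\theta$ with $\log\theta\in E=\mathbb R^m/\mathbb R\mathbf 1$. By (3), $T_d$ is the map $\log\theta\mapsto\log v$ followed by a translation of $E$. By Sinkhorn's theorem, it is a bijection.

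Differentiating (3) shows that $\log v\mapsto\log\theta$ has derivative $I-K$, where
$$K_{ij}=\theta(j)\,\langle u,r_ir_j\rangle .$$
Since $\sum_j\theta(j)r_j\equiv1$, the positive matrix $K$ is row-stochastic. It is also similar to a positive semidefinite matrix. Hence its eigenvalues $\lambda_2,\dots,\lambda_m$ on $E$ lie in $[0,1)$. So $T_d$ is a diffeomorphism of $E$, with Jacobian
$$\prod_{i\ge2}(1-\lambda_i)^{-1}\ge\exp(\operatorname{tr}K-1).$$

By compactness, $\langle u,(r_i-r_j)^2\rangle\ge2\kappa$ for some $\kappa>0$, all $v$, and all $i\ne j$. Therefore
$$\operatorname{tr}K-1=\sum_{i<j}\theta(i)\theta(j)\,\langle u,(r_i-r_j)^2\rangle\ge\kappa\Big(1-\sum_i\theta(i)^2\Big)\ge\kappa\Big(1-\max_i\theta(i)\Big).$$

Let $U_k=\sum_{s<k}(1-\max_i\theta_s(i))$, viewed as a function of the prior. The map $T_{d_k}\circ\dots\circ T_{d_1}$ is injective and has Jacobian at least $e^{\kappa U_k}$. By (4), it moves each point by $O(k)$. So, for any ball $Q\subset E$,
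$$\int_Qe^{\kappa U_k}\le C_Q\,k^{m-1}.$$
By Markov's inequality, the subset of $Q$ where $\kappa U_k>(m+1)\log k$ has volume at most $C_Qk^{-2}$. The Borel–Cantelli lemma gives $U_k=O(\log k)$ almost everywhere in $Q$, and $Q$ was arbitrary. $\square$

### D.3 Proof of Theorem 3.3(ii)

By Proposition 3.4 and Fubini's theorem, for almost every prior we have $U_k=o(k)$ almost surely.

Suppose that $\limsup_k\theta_k(i)<1$ for every $i\ne h$. Then there is $\eta\in(0,1)$ such that, for all large $s$,
$$1-\max_i\theta_s(i)\ge\eta\,\big(1-\theta_s(h)\big).$$
Together with $U_k=o(k)$, this gives $\frac1k\sum_{s<k}(1-\theta_s(h))\to0$. By part (i), that event has probability zero. $\square$
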